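# Minimal Exact Identifiers with Exponential Forgetting and Hamilton–Jacobi Internal Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** Identification-based regulators rely on a finite-dimensional system, the identifier, whose steady-state output minimises a cost on the past prediction errors. We ask which model sets admit such a system, and how many states it needs. We answer for exponential forgetting, for identifiers with fading memory and continuous output, and for the class of all signals whose derivatives up to order $d$ stay in a given ball. The order is at least the dimension spanned by the differences of the losses of the selected models, modulo discounted total derivatives. This bound is attained if the minimisers are unique and lie in a compact set. For least squares and $C^1$ models, the dimension is finite exactly when the models come from a finite-dimensional affine family of Hamilton–Jacobi equations. As a consequence, every smooth linearly parametrised model set can be deformed, on a ball of parameters, into one with a convex cost and an exact identifier having one state per parameter. A generic scalar linear parametrisation needs quadratically many.

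## I. Introduction

We consider adaptive internal models of the form

$$
\dot\eta=A\eta+B\psi(\eta,\theta)+Ge, \tag{1}
$$

where $e\in\mathbb R^{n_e}$ is the regulation error, $(A,B)$ is a chain of $d$ integrators of dimension $n_e$, and $G$ depends on a gain $g$. Bin and Marconi [1] proposed to tune $\theta$ so that $\psi(\cdot,\theta)$ is, at each time, the best predictor of the $d$-th derivative of the ideal steady state $\eta^\star_1$ from its lower derivatives. For a class of minimum-phase plants and large gains, they proved that

$$
\limsup_{t\to\infty}|e(t)|\le \frac{\rm const}{g^{d}}\,\limsup_{t\to\infty}\big|\dot\eta_d^\star(t)-\psi(\eta^\star(t),\theta^\star(t))\big|, \tag{2}
$$

with $\theta^\star(t)$ the optimal parameter. The model set and the cost are left to the designer, provided that a stable finite-dimensional identifier produces $\theta^\star$ exactly. We study when this proviso can be met. Three lines of work bear on the question.

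*Available identifiers.* The example in [1] is least squares for a linear parametrisation. With $n_\theta$ parameters, it has $n_\theta(n_\theta+3)/2$ states. The designs of [2]–[4] use sampled data, and [3] handles nonlinear parametrisations by mini-batches. The estimator of [5] allows a nonlinear parametrisation within the span of finitely many regressors. These are constructions, and they leave open which continuous-time costs can be minimised exactly.

*Sufficient statistics.* For independent observations, statistics of bounded dimension essentially force an exponential family [6]. Deterministic counterparts exist for online means [7] and for regression. In particular, [8] shows, for unrestricted features and labels and under conditions on the loss, that an exact continuous state of bounded size requires a polynomial loss. We borrow from these works the Myhill–Nerode idea of comparing two pasts through their common continuations. Our data, however, are derivatives of one signal. Part of the cost can therefore be integrated in closed form, and this changes the answer.

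*Exact filters and inverse optimality.* Beneš [9] obtained finite-dimensional filters for drifts that solve a Riccati equation, by turning an integral into a boundary term. Small-noise versions appear in [10], and exponential families of processes are treated in [11]. Parametrising a feedback law through the problem that it solves is the principle of inverse optimal control (see, e.g., [12]). Our constructions use the same mechanism, and we prove that for least squares it is also necessary.

In this paper we treat exponential forgetting and the class of all signals with a given bound. We compute the minimal order of an identifier for any continuous loss whose minimisers are unique and lie in a compact set (Theorem 1). The lower bound needs no convexity, differentiability or uniqueness. We then characterise the $C^1$ model sets of finite order for least squares (Theorem 2), and construct model sets with one state per parameter (Theorem 3).

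## II. Main Result

### A. The class of signals

Let $n=dn_e$. With a signal $y\in W^{d,\infty}(\mathbb R;\mathbb R^{n_e})$ we associate

$$
\eta=\operatorname{col}(y,\dots,y^{(d-1)}),\qquad v=y^{(d)},\qquad jy=(\eta,v),
$$

so that $\dot\eta=A\eta+Bv$. These play the role of $\eta^\star$ and $\dot\eta_d^\star$. Let $H\subset\mathbb R^{n}\times\mathbb R^{n_e}$ be the closed Euclidean ball of radius $c>0$ about the origin. We define:

- $\mathcal H$, the class of signals with $jy(t)\in H$ almost everywhere;
- $\mathcal H_0$, the compactly supported signals with $\operatorname{ess\,sup}|jy|<c$;
- $U=\{\eta(0):y\in\mathcal H_0\}$, an open convex neighbourhood of the origin.

Both classes are shift invariant. Two members with the same $\eta(t)$ can be spliced at $t$. Multiplication by a slowly varying cut-off gives the following fact.

**(F)** *For $y\in\mathcal H$, $a\in(0,1)$ and $T>0$, some member of $\mathcal H_0$ equals $ay$ on $[-T,T]$.*

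With $\lambda>0$ a forgetting factor, the cost is

$$
J_y(t,\theta)=\lambda\int_{-\infty}^t e^{-\lambda(t-s)}\ell_\theta(jy(s))\,ds+R(\theta). \tag{3}
$$

Least squares corresponds to $\ell_\theta(\eta,v)=|v-\psi(\eta,\theta)|^2$. We always assume A1 below, and assume A2 only where stated.

**A1)** *The parameter set $\Theta$ is a metric space, and $\ell:H\times\Theta\to\mathbb R$ and $R:\Theta\to\mathbb R$ are continuous.*

**A2)** *Each $J_y(t,\cdot)$, $y\in\mathcal H$, has a unique minimiser, and all these minimisers lie in a compact subset of $\Theta$.*

### B. The identifier structure

Consider a system

$$
\dot\varsigma=\varphi(\varsigma,\eta,v),\qquad\theta=\gamma(\varsigma,\eta),\qquad\varsigma\in\mathbb R^N, \tag{4}
$$

with $\varphi$ continuous and locally Lipschitz in $\varsigma$, uniformly on $H$. The output may read $\eta$, which is already stored in (1).

**Definition 1.** *System (4) is an* exact identifier of order $N$ *if with each $y\in\mathcal H$ one can associate a solution $\varsigma_y:\mathbb R\to\mathbb R^N$ so that:*

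1. *(Fading memory.) For each $\epsilon>0$ there are $T,\delta>0$ such that $|\varsigma_y(t)-\varsigma_{y'}(t')|\le\epsilon$ whenever $|jy(t+s)-jy'(t'+s)|\le\delta$ for almost all $s\in[-T,0]$.*
2. *(Continuity.) The map $\gamma$ is continuous on the set of all pairs $(\varsigma_y(t),\eta(t))$.*
3. *(Optimality.) The output $\theta_y(t)=\gamma(\varsigma_y(t),\eta(t))$ minimises $J_y(t,\cdot)$.*

*We call $\Theta^\circ=\{\theta_y(t):y\in\mathcal H,\ t\in\mathbb R\}$ the* selected set.

The Identifier Requirement of [1] asks for more. There $\varphi$ is locally Lipschitz, and $\gamma$ is Lipschitz and depends on $\varsigma$ only. Each signal on $[0,\infty)$ has a trajectory $\varsigma^\star$ in a fixed compact set $S^\star$, whose output minimises the cost integrated over $[0,t]$. Moreover, the solutions driven by that signal plus a perturbation $p$ satisfy

$$
|\varsigma(t)-\varsigma^\star(t)|\le\beta(|\varsigma(0)-\varsigma^\star(0)|,t)+\alpha|p|_{[0,t)}, \tag{5}
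$$

with fixed $\beta\in\mathcal{KL}$ and $\alpha>0$.

**Lemma 1.** *A pair $(\varphi,\gamma)$ that meets this requirement for the restrictions of $\mathcal H$ to $[0,\infty)$, with the kernel, loss and regulariser of (3), is an exact identifier.*

*Proof.* By (5), each $\varsigma^\star$ is a solution. Let $\varsigma_y^k$ be the one assigned to $y|_{[-k,\infty)}$. Suppose that $y,y'$ are $\delta$-close as in item 1. Compare both trajectories, through (5), with the one assigned to $y|_{[t-T,\infty)}$. For $k\ge T-t$ and $k'\ge T-t'$ this gives

$$
|\varsigma_y^k(t)-\varsigma_{y'}^{k'}(t')|\le2\beta(\operatorname{diam}S^\star,T)+\alpha\delta .
$$

Hence $\varsigma_y^k$ converges locally uniformly to a solution with fading memory. The truncated costs converge to (3) uniformly on compact sets of parameters, so optimality passes to the limit. ∎

All the lower bounds below therefore apply to the identifiers of [1] for this class and cost.

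### C. Null functions and the rank of a model set

For $h\in C(H)$ and $y\in\mathcal H_0$, let

$$
\Lambda_y(h)=\int_{\mathbb R}e^{\lambda s}\big(h(jy(s))-h(0)\big)\,ds .
$$

We call $h$ *null* if $\Lambda_y(h)=0$ for all $y\in\mathcal H_0$. Null functions form a closed subspace $\mathcal N$ of $C(H)$. They are the discounted version of the null Lagrangians of the calculus of variations.

**Lemma 2.** *If $h$ is null, the formula*

$$
S(\eta(0))=\int_{-\infty}^0e^{\lambda s}h(jy(s))\,ds
$$

*defines a continuous function $S$ on $\{\eta(0):y\in\mathcal H\}$. If moreover $h\in C^k$, $1\le k\le\infty$, then $S\in C^k(U)$ and*

$$
h(\eta,v)=\lambda S(\eta)+\nabla S(\eta)\cdot(A\eta+Bv)\quad\text{for }\eta\in U,\ |(\eta,v)|<c. \tag{6}
$$

*Conversely, (6) with $S\in C^1(U)$ implies that $h$ is null.*

*Proof.* Take two members of $\mathcal H_0$ with the same $\eta(0)$, give them the same future, and subtract the values of $\Lambda$. This shows that $S$ is well defined on $U$.

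Add to $y$ a small linear combination of fixed smooth compactly supported signals whose values $\eta(0)$ form a basis. This shows that $S$ is continuous on $U$, and $C^k$ if $h$ is.

By (F), the integral for $y\in\mathcal H$ is the limit of $S(a\eta(0))$ as $a\to1$, uniformly in $y$. The first claim follows.

Given $(\eta,v)$ as in (6), splicing yields a member of $\mathcal H_0$ that reaches $\eta$ at time $0$ and then has $y^{(d)}=v$ for a short time. Differentiating $e^{\lambda t}S(\eta(t))$ gives (6). Conversely, under (6) the integrand of $\Lambda_y(h)$ is the derivative of $e^{\lambda s}(S(\eta(s))-S(0))$. ∎

**Definition 2.** *The* rank $r(\Theta')$ *of a set $\Theta'\subset\Theta$ is the dimension of the span of $\{\ell_\theta-\ell_{\theta'}:\theta,\theta'\in\Theta'\}$ in $C(H)/\mathcal N$.*

We will use the following test signals several times. Let $h=(h_1,\dots,h_k)$ be linearly independent modulo $\mathcal N$. The vectors $\Lambda_y(h)$ then span $\mathbb R^k$. By mollification, there are smooth $y_1,\dots,y_k\in\mathcal H_0$ for which they form a basis. Put $y_\tau=\sum_iy_i(\cdot+\tau_i)$, for $\tau$ in the open set on which the shifted supports are disjoint and lie in $(-\infty,0)$. Then $y_\tau\in\mathcal H_0$ and

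$$
\Lambda_{y_\tau}(h)=\sum_{i=1}^ke^{-\lambda\tau_i}\Lambda_{y_i}(h). \tag{7}
$$

This map of $\tau$ is injective and open.

### D. The minimal order result

**Theorem 1.** *Suppose that A1 holds.*

*(a) Every exact identifier satisfies $N\ge r(\Theta^\circ)$.*

*(b) Suppose also A2, and let $\Theta^\circ$ be the set of all minimisers. An exact identifier exists if and only if $r=r(\Theta^\circ)$ is finite. The minimal order is then $r$, and it is attained by a filter*

$$
\dot\varsigma=-\lambda\varsigma+\lambda h(\eta,v),\qquad h\in C(H;\mathbb R^r). \tag{8}
$$

The proof is in Appendix A. Models that are never optimal do not contribute to the order. Under A2, nonlinear identifier dynamics cannot save any state over (8).

## III. Least Squares Model Sets

Unless otherwise stated, in this section $\ell_\theta=|v-\psi_\theta(\eta)|^2$, where $\psi$ is continuous and $\psi_\theta=\psi(\cdot,\theta)$ is $C^1$. Gradients are taken in $\eta$.

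### A. The model sets of finite rank

**Theorem 2.** *A nonempty set $\Theta'\subset\Theta$ has rank at most $r<\infty$ if and only if there are $W_\theta\in C^1(U)$, $\theta\in\Theta'$, such that on $U$*

$$
\psi_\theta=a_\theta+B^\top\nabla W_\theta,\qquad
\lambda W_\theta+\nabla W_\theta\cdot A\eta+\tfrac12|a_\theta+B^\top\nabla W_\theta|^2=V_\theta, \tag{9}
$$

*where the pairs of continuous functions $(a_\theta,V_\theta)$ lie in an affine space of dimension at most $r$. If $n_e=1$, one may require $a_\theta=0$.*

*Proof.* Along any path in $U$, equations (9) give

$$
\tfrac12|v-\psi_\theta|^2=\tfrac12|v|^2-a_\theta\cdot v+V_\theta-\Big(\frac{d}{dt}+\lambda\Big)W_\theta . \tag{10}
$$

Consider coefficients that sum to zero and annihilate the pairs $(a_\theta,V_\theta)$. By (10), the corresponding combination of losses is null. Hence the rank is at most $r$.

Conversely, choose $\theta_0,\dots,\theta_r\in\Theta'$ so that each $\ell_\theta$ equals, modulo $\mathcal N$, a combination $\sum_i\alpha_i\ell_{\theta_i}$ with $\sum_i\alpha_i=1$. Apply Lemma 2 to $\frac12(\sum_i\alpha_i\ell_{\theta_i}-\ell_\theta)$, and call the resulting function $W_\theta$. Comparing the terms of degree one and zero in $v$ gives (9) with

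$$
a_\theta=\sum_i\alpha_i\psi_{\theta_i},\qquad V_\theta=\tfrac12\sum_i\alpha_i|\psi_{\theta_i}|^2 .
$$

If $n_e=1$, let $\Psi_\theta$ be the primitive of $a_\theta$ in $\eta_d$ that vanishes at $\eta_d=0$. Replace $(a_\theta,W_\theta,V_\theta)$ by

$$
\big(0,\ W_\theta+\Psi_\theta,\ V_\theta+\lambda\Psi_\theta+\nabla\Psi_\theta\cdot A\eta\big).
$$

This preserves (9) and does not increase the dimension. ∎

By (10), each trajectory of the model $\psi_\theta$ in $U$ minimises $\int e^{\lambda s}(\frac12|v|^2-a_\theta\cdot v+V_\theta)\,ds$ among the paths in $U$ with the same end points. Thus the selected models must be *optimal feedback laws for a linearly parametrised running cost*. They need not be linearly parametrised themselves, nor span a finite-dimensional space (see Section IV).

### B. Linear parametrisations

Let $\sigma:\mathbb R^n\to\mathbb R^{n_e\times n_\theta}$ be smooth. We use the following non-redundancy condition.

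**A3)** *The entries of $\sigma(\eta)^\top v$ are linearly independent modulo $\mathcal N$.*

A3 holds whenever the columns of $\sigma$ have linearly independent Taylor series at the origin. Indeed, if $v^\top\sigma\alpha$ is null, (6) gives $B^\top\nabla S=\sigma\alpha$ and $\nabla S\cdot A\eta=-\lambda S$. The operator $S\mapsto\nabla S\cdot A\eta$ is nilpotent on the homogeneous polynomials of each degree. Hence $S$ and $\sigma\alpha$ have zero Taylor series, and $\alpha=0$.

**Proposition 1.** *Let $\psi=\sigma(\eta)\theta$, $\Theta=\mathbb R^{n_\theta}$ and $R=\theta^\top\Gamma\theta$ with $\Gamma>0$. Under A3, the minimal order is the dimension spanned modulo $\mathcal N$ by the entries of $\sigma^\top v$ and $\sigma^\top\sigma$. If $n_e=1$, it equals*

- *$n_\theta(n_\theta+3)/2$ for an open dense set of $\sigma\in C^\infty$;*
- *$n_\theta=d$ for $\sigma(\eta)=\eta^\top$.*

*Proof.* The minimiser is $(\varsigma_1+\Gamma)^{-1}\varsigma_2$, where $\varsigma_1,\varsigma_2$ are the steady states of (8) driven by $\sigma^\top\sigma$ and $\sigma^\top v$. So A2 holds.

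Use (7) with $h=\sigma^\top v$. The minimiser at time $0$ is a rational function of $\mu=(e^{-\lambda\tau_i})_i$, with invertible Jacobian at $\mu=0$. Admissible $\mu$ exist arbitrarily near $0$, so $\Theta^\circ$ has interior. The differences of the losses over an open set span all the stated entries. Theorem 1 gives the formula.

Let $n_e=1$ and $\sigma_i=\eta_d^{2^i}$, $i=1,\dots,n_\theta$. Modulo $\mathcal N$, we have $v\eta_d^k\equiv-\lambda\eta_d^{k+1}/(k+1)$. The exponents $2^i+1$ and $2^i+2^j$, $i\le j$, are all distinct and exceed one. By (6), a null polynomial in $\eta_d$ alone is affine. Hence all $n_\theta(n_\theta+3)/2$ entries are independent for this $\sigma$.

This independence is witnessed by a determinant of values $\Lambda_{y_i}$. The determinant is a continuous polynomial in $\sigma$, so it is nonzero on an open dense set. On that set A3 holds as well.

For $\sigma=\eta^\top$, put $X=\eta\eta^\top$. The entries of

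$$
\lambda X+AX+XA^\top+B(v\eta)^\top+(v\eta)B^\top=\Big(\frac d{dt}+\lambda\Big)X \tag{11}
$$

are null. The map $X\mapsto\lambda X+AX+XA^\top$ is invertible because $A$ is nilpotent. So the entries of $X$ lie in the span of those of $v\eta$ modulo $\mathcal N$. ∎

Thus the identifier of [1] is generically minimal. Most of its states store the Gram matrix $\varsigma_1$.

### C. One state per parameter

The Gram matrix can be discarded after a deformation of the model set. Only the values of $\sigma$ on a ball matter, so we may take it compactly supported.

**Theorem 3.** *Let $\sigma$ be smooth and compactly supported, and let $\lambda>0$. There are $\varrho,C>0$ and a bounded $C^3$ function $W(\eta,\theta)$ on $\mathbb R^n\times\{|\theta|<2\varrho\}$, concave in $\theta$, such that*

$$
\psi(\eta,\theta)=\sigma(\eta)\theta+B^\top\nabla W(\eta,\theta)
$$

*has the following properties.*

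*(a) Its derivatives up to order two are bounded, and $|\psi-\sigma\theta|\le C|\theta|^2/\lambda$.*

*(b) Up to a term independent of $\theta$, its least squares cost is*

$$
-2\theta^\top\varsigma(t)-2\lambda W(\eta(t),\theta)+R(\theta), \tag{12}
$$

*where $\varsigma$ is the steady state of $\dot\varsigma=-\lambda\varsigma+\lambda\sigma(\eta)^\top v$.*

*(c) Let $\Theta=\{|\theta|<\varrho\}$. Let $R$ be smooth, have positive definite Hessian, and tend to $+\infty$ at $\partial\Theta$. Then this filter is an exact identifier of order $n_\theta$ with a $C^2$ output map. Under A3, its order is minimal.*

*For $\lambda\ge1$, the constants $C$ and $\varrho/\lambda$ can be chosen independently of $\lambda$.*

The proof is in Appendix B. For every $\lambda$, the new model set is tangent to the linear one at $\theta=0$. On any fixed ball of parameters, the two differ by $O(1/\lambda)$ as $\lambda\to\infty$.

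To use this identifier in the regulator of [1], where $\gamma$ does not read $\eta$, add the $n$ states

$$
\dot{\hat\eta}=-\lambda(\hat\eta-\eta)+A\eta+Bv,
$$

whose steady state is $\eta$. Then cut off $\gamma(\varsigma,\hat\eta)$ and $\psi$ outside their steady-state ranges. The result is a stable linear filter with the regularity required in [1]. It satisfies (5) because $\sigma$ is bounded and Lipschitz.

Its output is optimal for the cost over $(-\infty,t]$ rather than $[0,t]$. The proof of [1, Theorem 1] does not use the optimality item of the requirement. Hence (2) holds for this identifier, under the other hypotheses of that theorem, whenever $\eta_1^\star\in\mathcal H$.

### D. Two obstructions

Consider, for $n_e=1$ and any $d$, the networks

$$
\psi_\theta(\eta)=\sum_{j=1}^qa_j\tanh(w_j^\top\eta+b_j),\qquad\theta=(a_j,w_j,b_j)_j .
$$

Call a network *reduced* if all $a_j$ and $w_j$ are nonzero and $(w_i,b_i)\ne\pm(w_j,b_j)$ for $i\neq j$.

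**Proposition 2.** *For any continuous regulariser, the reduced networks selected by an exact least squares identifier use only countably many inner weights $(w_j,b_j)$. In particular, the inner weights are constant on every time interval on which $\theta_y(t)$ is reduced.*

*Proof.* Write $y_i$ for the variable $y^{(i)}$, and let $\mathsf D=\sum_iy_{i+1}\partial_{y_i}$. If $h$ is smooth and null, the first variation of $\Lambda_y(h)$ gives

$$
\mathcal Eh:=\sum_{i=0}^d(-\mathsf D-\lambda)^i\partial_{y_i}h=0
$$

near the origin of $\mathbb R^{2d+1}$. For a combination of the present losses, $\mathcal Eh$ is meromorphic on $\mathbb C^{2d+1}$, so it then vanishes identically.

Put $z_j=w_j^\top\eta+b_j=P_j(\mathsf D)y_0+b_j$, where $\deg P_j\le d-1$, and put $\varepsilon=y_d-\psi_\theta$. Then

$$
\tfrac12\mathcal E\ell_\theta=(-\mathsf D-\lambda)^d\varepsilon-\sum_ja_jP_j(-\mathsf D-\lambda)\big[\varepsilon\operatorname{sech}^2z_j\big].
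$$

Suppose that the network is reduced and that only its first neuron is singular along the hyperplane $\Pi=\{z_1=\mathrm i\pi/2\}$. Let $k=\deg P_1$. At a generic point of $\Pi$:

- the first term has a pole of order $d+1$, with leading coefficient a nonzero multiple of $(\mathsf Dz_1)^d$;
- the term $j=1$ has a pole of order $k+3$, with leading coefficient a nonzero multiple of $(\mathsf Dz_1)^k$;
- the other terms have poles of order at most $d$.

The function $\mathsf Dz_1$ involves $y_{k+1}$, so it is not constant on $\Pi$. Since $k\ne d$, the leading terms cannot cancel. Hence $\mathcal E\ell_\theta$ has a pole along $\Pi$.

Another neuron is singular along $\Pi$ only if its inner weight is an odd integer multiple of $(w_1,b_1)$. Call two inner weights equivalent if they are rational multiples of each other.

Suppose that infinitely many classes occur. Choose selected reduced networks $\theta_0,\theta_1,\dots$, each containing a class absent from its predecessors. In that class of $\theta_i$, take the neuron with the largest $|w_j|$. Along its hyperplane, $\mathcal E\ell_{\theta_i}$ has a pole and the preceding $\mathcal E\ell_{\theta_l}$ have none. The rank is then infinite, contradicting Theorem 1.

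So there are finitely many classes, each countable. The last claim follows from the continuity of $\theta_y$. ∎

The loss is restricted too. The argument below, based on translation-invariant spaces, is classical. A version for unrestricted discrete data is in [8].

**Proposition 3.** *Let $n_e=1$ and $\ell_\theta=\rho(v-\psi_\theta(\eta))$, with $\rho$ real analytic on $\mathbb R$. Suppose that an exact identifier selects two models that differ somewhere in $U$. Then $\rho$ is an exponential polynomial. If $\rho$ is a polynomial of degree $k\ge3$, the selected models span a finite-dimensional space on $U$.*

*Proof.* The paths $a\mapsto\theta_{ay}(t)$, $a\in[0,1]$, show that $\Theta^\circ$ is connected. So, for some $\eta\in U$, the values $z=\psi_\theta(\eta)$, $\theta\in\Theta^\circ$, cover an interval.

By (6), null $C^1$ functions are affine in $v$. Since the rank is finite, the translates $\rho''(\cdot-z)$ span a finite-dimensional space on an interval. Their derivatives in $z$ lie in the same space. Hence $\rho''$ solves a linear differential equation with constant coefficients, and by analyticity it does so on $\mathbb R$.

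For the second claim, $\partial_v^{k-1}$ annihilates null functions and sends $\ell_\theta-\ell_{\theta'}$ to a fixed nonzero multiple of $\psi_\theta-\psi_{\theta'}$. ∎

This excludes the robust losses $\log\cosh\varepsilon$ and $\sqrt{1+\varepsilon^2}$, which are not entire.

## IV. Examples

### A. The VTOL internal model

The VTOL design of [1] takes $d=2$ and $\psi=\theta^\top\eta$, with a five-state least squares filter. By Proposition 1, the minimal order is two. Let $s=(s_1,s_2)$ be the steady state of $\dot s=-\lambda s+\lambda v\eta$. By (11), the entries of the filtered Gram matrix $M$ are

$$
M_{22}=\eta_2^2-\frac{2s_2}{\lambda},\qquad
M_{12}=\eta_1\eta_2-\frac{M_{22}+s_1}{\lambda},\qquad
M_{11}=\eta_1^2-\frac{2M_{12}}{\lambda},
$$

and $\theta=(M+\Gamma)^{-1}s$. These relations are a discounted form of the familiar structure of autoregressive covariance matrices. Theorem 1 shows that no further reduction is possible.

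### B. A model set of infinite span and order one

Let $d=n_e=1$, and define $\omega(z)>0$ by $\omega+\log\omega=z$. Since $\omega'=\omega/(1+\omega)$, this function is increasing and convex, with the shape of a softplus activation. Take

$$
\psi(\eta,\theta)=\theta\big(1+\omega(-\lambda\eta/\theta)\big),\qquad\theta>0,\qquad R(\theta)=1/\theta .
$$

Differentiation gives $\psi\,(\partial_\eta\psi+\lambda)=\lambda\theta$. Hence (9) holds with $a_\theta=0$, $W_\theta=\theta\eta-\psi^2/(2\lambda)$ and $V_\theta=\lambda\theta\eta$. By (10), the cost is, up to a constant,

$$
2\lambda\theta(\varsigma-\eta)+\psi(\eta,\theta)^2+\frac1\theta,\qquad\text{where }\ \dot\varsigma=-\lambda\varsigma+\lambda\eta .
$$

The function $\psi$ is the perspective of a convex function, and $\psi\ge\theta$. So the cost is strictly convex and diverges at both ends of $(0,\infty)$, uniformly for bounded $(\varsigma,\eta)$. Thus A2 holds, and a single low-pass filter of $\eta$ is an exact identifier.

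At $\eta=0$ the minimiser solves $2\lambda\varsigma+2(1+\omega(0))^2\theta=\theta^{-2}$, so $\Theta^\circ$ contains an interval. Near $\eta=0$ we have $\psi=\sum_kp_k\theta^{1-k}\eta^k$, with infinitely many $p_k\ne0$. Letting $k\to\infty$ along these indices shows that models with distinct $\theta$ are linearly independent.

The selected models therefore span an infinite-dimensional space. By Proposition 3, no exact identifier could select infinitely many of them under the quartic loss.

## V. Conclusions

For exponential forgetting and the class $\mathcal H$, the order of an exact identifier is bounded below by a rank modulo total derivatives, and the bound is attained under A2. For least squares and $C^1$ models, finite rank is equivalent to a Hamilton–Jacobi structure. This structure excludes the continuous adaptation of inner weights in reduced one-layer tanh networks. It also provides nonlinear model sets with convex costs and one state per parameter. The lower bounds use the richness of $\mathcal H$. They do not cover classes generated by a known finite-dimensional exosystem, or identifiers that are only approximately optimal.

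## Appendix A: Proof of Theorem 1

*Part (a).* Let $y,y'\in\mathcal H_0$ be supported in $(-\infty,0)$ and satisfy $\varsigma_y(0)=\varsigma_{y'}(0)$. We claim that the continuous function

$$
D(\theta)=\Lambda_{y'}(\ell_\theta)-\Lambda_y(\ell_\theta)
$$

is constant on $\Theta^\circ$.

Let $z\in\mathcal H_0$ be supported in $(0,\infty)$. By fading memory, the state depends only on the past of the signal. By uniqueness of solutions, $y+z$ and $y'+z$ then produce the same continuous output $\theta(t)$ for $t\ge0$. The value $\hat\theta=\theta(0)$ does not depend on $z$. Put

$$
F_t(\theta)=\lambda^{-1}e^{\lambda t}J_{y+z}(t,\theta)=\int_{-\infty}^te^{\lambda s}\big(\ell_\theta(j(y+z)(s))+R(\theta)\big)\,ds .
$$

For $t\ge0$, the parameter $\theta(t)$ minimises both $F_t$ and $F_t+D$.

Fix $0\le t<t'\le T$. Let $E=F_{t'}-F_t$, and write $\Delta f=f(\theta(t'))-f(\theta(t))$. The four optimality conditions give

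$$
0\le\Delta F_t\le-\Delta E,\qquad0\le\Delta F_t+\Delta D\le-\Delta E .
$$

Therefore

$$
|\Delta D|\le|\Delta E|\le e^{\lambda T}(t'-t)\max_H\big|\ell_{\theta(t')}+R(\theta(t'))-\ell_{\theta(t)}-R(\theta(t))\big| .
$$

By uniform continuity on $H\times\theta([0,T])$, the right-hand side is $o(t'-t)$. So $t\mapsto D(\theta(t))$ has zero derivative everywhere, and $D(\theta(t))=D(\hat\theta)$ for all $t\ge0$.

Now take any $\bar\theta=\theta_{\bar y}(\bar t)\in\Theta^\circ$. By (F) and a delay, for each $a\in(0,1)$ and $T'>0$ we can choose $z$ and $t>T'$ so that

$$
z(t+\cdot)=a\,\bar y(\bar t+\cdot)\quad\text{on }[-T',0].
$$

As $a\to1$ and $T'\to\infty$, fading memory and the continuity of $\gamma$ give $\theta(t)\to\bar\theta$. Hence $D(\bar\theta)=D(\hat\theta)$, which proves the claim.

Let $\theta_0,\dots,\theta_k\in\Theta^\circ$ be such that the functions $h_i=\ell_{\theta_i}-\ell_{\theta_0}$, $i=1,\dots,k$, are independent modulo $\mathcal N$. Take the signals $y_\tau$ of (7). The map $\tau\mapsto\varsigma_{y_\tau}(0)$ is continuous by fading memory.

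By the claim, two values of $\tau$ with the same image have the same $\Lambda_{y_\tau}(h)$, and so they coincide. We have a continuous injection of a nonempty open subset of $\mathbb R^k$ into $\mathbb R^N$. Invariance of domain gives $N\ge k$.

*Part (b).* Under A2, every exact identifier selects the set $\Theta^\circ$ of all minimisers. Necessity and the lower bound follow from (a).

Let $r<\infty$, let $K$ be the compact closure of $\Theta^\circ$, and fix $\theta_0\in\Theta^\circ$. Choose $h=(h_1,\dots,h_r)$ representing a basis of the span in Definition 2. That span is closed in $C(H)/\mathcal N$. Hence, for $\theta\in K$,

$$
\ell_\theta=\ell_{\theta_0}+b(\theta)^\top h+\nu_\theta,
$$

with $b:K\to\mathbb R^r$ and $\nu:K\to\mathcal N$ continuous.

Let $S_\theta$ be the function associated with $\nu_\theta$ by Lemma 2. It is jointly continuous in $(\eta,\theta)$, because $|S_\theta-S_{\theta'}|\le\lambda^{-1}\max_H|\nu_\theta-\nu_{\theta'}|$.

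The bounded solutions $\varsigma_y$ of (8) have fading memory, since $h$ is uniformly continuous. On $K$, up to a term independent of $\theta$, the cost $J_y(t,\theta)$ equals

$$
b(\theta)^\top\varsigma_y(t)+\lambda S_\theta(\eta(t))+R(\theta).
$$

This expression is jointly continuous and has a unique minimiser on the compact set $K$. That minimiser is therefore a continuous function $\gamma$ of $(\varsigma_y(t),\eta(t))$. ∎

## Appendix B: Proof of Theorem 3

We solve (9) on $\mathbb R^n$ with $a_\theta=\sigma\theta$ and $V_\theta=0$. We use the global centre manifold theorem [13] in the following form.

*Let a matrix $M$ have centre subspace $X_c$ and hyperbolic subspace $X_h$. For each $k\ge1$ there is $\delta_k>0$ with this property. If $f$ is $C^k$, is bounded together with its derivatives up to order $k$, and satisfies $\sup|{\rm D}f|<\delta_k$, then the solutions of $z'=Mz+f(z)$ whose $X_h$-component is bounded on $\mathbb R$ fill the graph of a $C^k$ map $X_c\to X_h$. This map is bounded together with its derivatives up to order $k$.*

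*Scaling.* Let $x_i=(\lambda/8)^{d-i}\eta_i$, $\hat\sigma(x)=\sigma(\eta)$ and $\hat A=A/8$. With $\epsilon>0$ to be chosen, put

$$
\theta=\epsilon\lambda\vartheta,\qquad W(\eta,\theta)=\epsilon\lambda\hat W(x,\vartheta).
$$

Equation (9) becomes $\hat W+Q(x,\nabla_x\hat W,\vartheta)=0$, where

$$
Q(x,p,\vartheta)=p\cdot\hat Ax+\tfrac\epsilon2|u|^2,\qquad u=\hat\sigma(x)\vartheta+B^\top p .
$$

Below, $C$ and the required smallness of $\epsilon$ depend only on the dimensions and on the $C^2$ norm of $\hat\sigma$. That norm is bounded uniformly for $\lambda\ge1$.

*The invariant graph.* The characteristic system is

$$
\begin{aligned}
x'&=Q_p=\hat Ax+\epsilon Bu,\\
p'&=-p-Q_x=-p-\hat A^\top p-\epsilon\,[{\rm D}_x(\hat\sigma\vartheta)]^\top u,\\
\vartheta'&=0 .
\end{aligned} \tag{13}
$$

Multiply the terms containing $\epsilon$ by a fixed smooth compactly supported function of $(p,\vartheta)$, equal to one for $|p|,|\vartheta|\le2$. They then have bounded derivatives of all orders, and $C^1$ norm at most $C\epsilon$. For small $\epsilon$, the theorem with $k=3$ gives an invariant graph $p=P(x,\vartheta)$.

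Since $|\hat A|\le1/8$, variation of constants over $(-\infty,0]$ yields

$$
\sup_x|P|\le C\epsilon|\vartheta|\big(|\vartheta|+\sup_x|P|\big).
$$

For $|\vartheta|\le2$ and small $\epsilon$, it follows that

$$
|P(x,\vartheta)|\le C\epsilon|\vartheta|^2\le1. \tag{14}
$$

The cut-off is thus inactive on this part of the graph.

Let $(\xi,\pi)$ be the difference of two solutions $(x,p)$ on the graph with the same $\vartheta$. Take $\epsilon$ so small that the nonlinear terms differ by at most $(|\xi|+|\pi|)/16$.

Suppose that $|\pi|>|\xi|$ at some time. In backward time, $|\pi|$ then grows at rate at least $\frac34|\pi|$, while $|\xi|$ grows at rate at most $\frac14|\pi|$. The inequality persists and $\pi$ is unbounded, contradicting (14).

Hence $|\pi|\le|\xi|$ and $|\xi'|\le|\xi|/4$. The derivative in $x$ of the flow on the graph, at time $\tau$, is therefore bounded by $e^{|\tau|/4}$.

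*The function $W$.* Let

$$
L=p\cdot Q_p-Q=\epsilon\big(p\cdot Bu-\tfrac12|u|^2\big).
$$

On the graph, $L$ and its derivative in $x$ are bounded. Define

$$
\hat W(x,\vartheta)=\int_{-\infty}^0e^\tau L\,d\tau
$$

along the solution on the graph that ends at $x$. This function is bounded, and the estimate on the flow allows differentiation in $x$ under the integral sign.

For an infinitesimal variation $(\xi,\pi)$ of that solution, (13) gives

$$
\delta L=p\cdot\xi'+(p'+p)\cdot\xi=e^{-\tau}(e^\tau p\cdot\xi)' .
$$

Hence $\nabla_x\hat W=P$. Along the flow we also have $\hat W'+\hat W=L$ and $\hat W'=P\cdot Q_p$. Therefore $\hat W=-Q(x,P,\vartheta)$. This is the required equation, and it shows that $\hat W$ is $C^3$.

Set $\varrho=\epsilon\lambda$. Since $\psi-\sigma\theta=\epsilon\lambda B^\top P$, item (a) follows from (14) and the bounds on the derivatives of $P$. Integrating (10) gives item (b).

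*Concavity.* Take any path on $(-\infty,0]$ that ends at $\eta$ and has bounded $v$. Since $W$ is bounded, (10) gives

$$
\int_{-\infty}^0e^{\lambda s}\big(\tfrac12|v|^2-v^\top\sigma\theta\big)\,ds=W(\eta,\theta)+\tfrac12\int_{-\infty}^0e^{\lambda s}|v-\psi|^2\,ds .
$$

The last term vanishes on the backward trajectory of the model, which exists and has bounded $v$ by (a). So $W(\eta,\cdot)$ is a pointwise minimum of affine functions, and is concave.

*Item (c).* The function (12) has positive definite Hessian in $\theta$ and diverges at $\partial\Theta$. It has a unique minimiser $\gamma(\varsigma,\eta)$, which is $C^2$ by the implicit function theorem. The steady-state pairs $(\varsigma,\eta)$ are bounded, so A2 holds and the filter is an exact identifier.

Under A3, formula (7) shows that $\varsigma_y(0)$ covers an open set while $\eta(0)=0$. The map $\gamma(\cdot,0)$ is a local diffeomorphism, so $\Theta^\circ$ has interior. By (10),

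$$
\ell_\theta-\ell_{\theta'}\equiv-2v^\top\sigma(\theta-\theta')\pmod{\mathcal N}.
$$

Thus $r(\Theta^\circ)=n_\theta$, and Theorem 1 gives minimality. ∎
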